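# Nogood Learning on Counting Translations Cannot Simulate Domain Consistency for All-Different

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether conflict-driven learning can make up for the propagation lost when *all-different* is translated into a logic program. We show that it cannot, provided that the translation is fixed before the domains are known and its propositions express cardinality constraints, or weight constraints with weights at most $n^{\varepsilon}$, on the $n$ constraint variables. Here $\varepsilon>0$ is an absolute constant and $n$ is large. Every such translation of size at most $2^{n^{\varepsilon}}$ has domains on which domain consistency fails at once, while learning needs more than $2^{n^{\varepsilon}}$ conflicts. The bound allows loop nogoods and learned nogoods of any length. It extends to arbitrary translations of that size as long as each learned nogood has at most $n^{\varepsilon}$ literals of other kinds.

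**Keywords:** answer set programming, global constraints, decomposition, nogood learning, lower bounds

## 1 Introduction

There are two ways to bring global constraints into Answer Set Programming (ASP). An *integrative* solver calls a dedicated propagator (Gebser et al. 2009). A *translational* solver replaces each constraint by rules and leaves all reasoning to Conflict-Driven Nogood Learning (CDNL; Gebser et al. 2007).

Drescher and Walsh (2010) developed the second approach. Building on Bessiere et al. (2009a), they encoded *all-different* with cardinality constraints on which unit-propagation achieves arc, bound or range consistency. None of these encodings reaches the domain consistency of Régin's (1994) propagator. On quasigroup completion, however, they solved every instance within seconds, which among the propagator-based systems only the domain consistent one did. The authors attributed this to learning. If learning could always recover the missing inferences at polynomial cost, translation would lose nothing essential.

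Earlier lower bounds leave this possibility open. Bessiere et al. (2009b) related unit-propagation to monotone circuits and deduced that no polynomial decomposition enforces domain consistency on *all-different*. Cavalar et al. (2025) made the underlying circuit bound exponential. These results concern propagation alone. Resolution on a fixed encoding corresponds to a stronger model than monotone circuits (Atserias et al. 2002; Atserias and Bonet 2004; Pudlák 2019).

Haken's (1985) bound for the pigeon hole problem does apply to learning, but not in the presence of counters: the range encoding solves that problem without search. Nogoods over counters resemble the lines of resolution over linear inequalities (Krajíček 1998; see Hirsch and Sluch 2026 for an overview). For that system, Kojevnikov (2007) proved a lower bound on Hall's theorem for tree-like proofs with few inequalities per line. CDNL obeys neither restriction.

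This paper shows that learning does not close the gap for any small *counting translation*. Roughly, this is a translation whose propositions are cardinality or small-weight constraints on the constraint variables. The class contains the support, range and bound encodings, with native cardinality constraints or explicit counters. It also allows counting over arbitrary sets of variables and values, and arbitrary sound rules relating the counts.

As in Bessiere et al. (2009b), the translation depends on the constraint and not on the current domains. This is essential, since each of our hard instances becomes easy once a counter chosen for that instance is added. What we bound is the cost of choosing the counters in advance.

Section 2 fixes notation. Section 3 defines counting translations, states the lower bound and gives upper bounds that delimit it. Section 4 proves the lower bound, and Section 5 concludes.

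## 2 Background

### 2.1 Answer Set Programming and Nogoods

We consider normal logic programs with integrity constraints. Choice rules and cardinality constraints are unfolded as in Simons et al. (2002). Unit-propagation on the resulting counters makes every inference of a native cardinality propagator, so our lower bound covers both treatments. The *size* of a program is the number of occurrences of atoms in it.

The *propositions* of a program $\Pi$ are its atoms and rule bodies. A *literal* $\sigma$ has the form $\mathbf Tp$ or $\mathbf Fp$ for a proposition $p$, and $\overline\sigma$ is its complement. Assignments and *nogoods* are sets of literals. If $\delta\setminus\mathbf A=\{\sigma\}$ for a nogood $\delta$, then *unit-propagation* adds $\overline\sigma$ to the assignment $\mathbf A$. A *conflict* arises when $\mathbf A$ contains a nogood or two complementary literals.

The completion nogoods $\Delta_\Pi$ say that a body is true iff all its members hold, that an atom is true iff one of its bodies is, and that the body of an integrity constraint is false. Their number is linear in the size of $\Pi$. The set $\Lambda_\Pi$ contains, for every set $U$ of atoms and every $p\in U$, the *loop nogood*
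$$\{\mathbf Tp\}\cup\{\mathbf F\,body(r)\mid r\in\Pi,\ head(r)\in U,\ body(r)^+\cap U=\emptyset\}.$$

A *refutation* of an assignment $\mathbf A$ is a sequence of nogoods $\delta_1,\delta_2,\dots$ that ends in $\emptyset$ and has the following property. For each $j$, unit-propagation on $\Delta_\Pi\cup\Lambda_\Pi\cup\{\delta_1,\dots,\delta_{j-1}\}$, started from $\mathbf A\cup\delta_j$, reaches a conflict.

A run of CDNL that finds $\mathbf A$ inconsistent yields a refutation with one nogood per conflict (cf. Goldberg and Novikov 2003). This holds for any branching heuristic, restart policy and deletion policy.

### 2.2 All-Different and Matchings

We study *all-different* on $n$ variables with values in $[1,n]$. Variables and values are the *vertices* of a complete bipartite graph. The solutions are its perfect matchings, which we call *permutations*. Two matchings *clash* if their union is not a matching. For an $n\times n$ matrix $a$ and a matching $\mu$, let $a(\mu)=\sum_{(v,i)\in\mu}a(v,i)$.

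A *translation* is a program $\Pi$ together with an answer set $X_\pi$ for every permutation $\pi$. We write $\mathbf A_\pi$ for the total assignment given by $X_\pi$, and call $\sigma$ *true at* $\pi$ if $\sigma\in\mathbf A_\pi$. Every encoding that preserves the solutions is a translation, including encodings for a larger set of values.

A *split* $\chi$ colours every vertex red or blue. The domain of a variable is then the set of values of its own colour. A matching is *monochromatic* if each of its edges joins two vertices of equal colour.

The assignment $\mathbf A_\chi$ consists of all literals implied by the domain of a single variable. That is, $\sigma\in\mathbf A_\chi$ if there is a variable $v$ such that $\sigma$ is true at every permutation giving $v$ a value in its domain. For example, if the atom $e(v,i)$ stands for $v=i$, then $\mathbf Fe(v,i)\in\mathbf A_\chi$ whenever $v$ and $i$ differ in colour. A *refutation of* $\chi$ is a refutation of $\mathbf A_\chi$.

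A split is *unbalanced* if the numbers of red variables and red values differ. One colour then has more variables than values, so enforcing domain consistency fails in polynomial time and without search.

We need one result from circuit complexity. An *odd cut* of $K_{m,m}$ is the graph of monochromatic edges of a colouring with an odd number of red vertices.

**Theorem 1 (Cavalar et al. 2025, Theorem 1 and Section 3.3).** *A monotone circuit on the edges of $K_{m,m}$ that accepts every perfect matching and rejects every odd cut has size at least $2^{m^{1/3-o(1)}}$.*

## 3 Counting Translations

### 3.1 The Lower Bound

Fix an integer $L\ge1$ and a set $\mathcal W$ of $n\times n$ integer matrices with entries in $[-L,L]$. A *test* is a triple $(\gamma,a,b)$, where the *guard* $\gamma$ is a matching with at most $L$ edges, $a\in\mathcal W$, and $b$ is an integer. A permutation $\pi$ *fails* the test if
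$$\gamma\subseteq\pi\quad\text{and}\quad a(\pi)>b .$$
A literal is a *counting literal* if there is a set of tests such that the literal is true at $\pi$ iff $\pi$ fails none of them. In a *counting translation*, all literals are counting literals.

**Example 1.** Suppose that $\mathcal W$ contains $0$ and $\pm a$, where $a$ is the indicator matrix of $I\times U$ for a set $I$ of variables and a set $U$ of values.

- A literal determined by the values of at most $L$ variables is described by tests $(\gamma,0,-1)$.
- Let $p$ say that at least $j$ variables of $I$ take values in $U$. Then $\mathbf Tp$ is described by $(\emptyset,-a,-j)$, and $\mathbf Fp$ by $(\emptyset,a,j-1)$.
- Let $\beta$ be the conjunction of $p$ with a condition $v\in U'$. Then $\mathbf T\beta$ is described by the tests of its two members, and $\mathbf F\beta$ by the tests $(\{(v,i)\},a,j-1)$ for $i\in U'$.

**Theorem 2.** *Let $n$ be sufficiently large and $L=\lfloor n^{1/6000}\rfloor$. Let $\Pi$ be a translation of size at most $2^L$, and let $|\mathcal W|\le 2^L$. Then there is an unbalanced split every refutation of which has more than $2^L$ nogoods, or has a nogood with more than $L$ non-counting literals.*

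*In particular, if $\Pi$ is a counting translation, then CDNL needs more than $2^L$ conflicts on this split.*

The theorem places no limit on the number of counting literals in a nogood. Nor does it limit the use of other propositions during propagation.

**Corollary 1.** *Combine polynomially many copies of the support, range and bound encodings of Drescher and Walsh (2010), with their additional rules for permutation. Each copy may order the variables and values in its own way. For all sufficiently large $n$, there are domains on which domain consistency fails without search, but CDNL needs $2^{n^{\Omega(1)}}$ conflicts.*

*Proof.* Let $X_\pi$ give every atom its intended meaning. Outside the unfolded cardinality constraints, every proposition is constant or is determined by one variable. The same holds for the counters that range over the values of one variable. Every other counter atom says that at least $j$ variables of some set take values in some set. Its bodies contain at most one counter atom and at most one condition on a single variable. By Example 1, the program is a counting translation with polynomially many matrices, and Theorem 2 applies. ∎

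The same argument covers sequential counters (Sinz 2005) and totalizers (Bailleux and Boufkhad 2003), in clausal form, over arbitrary sets of atoms $e(v,i)$.

### 3.2 Upper Bounds

The hard split has to depend on the translation, and the exponent $1/6000$ cannot be raised above $1/2$.

**Theorem 3.** *Every unbalanced split has a refutation of polynomial length on some translation of polynomial size. Moreover, there is a single translation of size $2^{O(\sqrt n)}$ on which every unbalanced split has a refutation of length $2^{O(\sqrt n\log n)}$. In both cases the nogoods contain only counting literals, and $|\mathcal W|$ obeys the same bound as the size.*

*Proof.* Let $\mathcal I$ be a family of sets of variables. Extend the support encoding by freely chosen atoms $c(I,i,j)$ for $I\in\mathcal I$ and $0\le i,j\le n$. In $X_\pi$, such an atom is true iff at least $j$ variables of $I$ take values in $[1,i]$.

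Add integrity constraints that make $c(I,i,0)$ and $c(I,n,|I|)$ true, and $c(I,0,j)$ false for $j\ge1$. For $i,j,j'\ge1$ and disjoint $I,J\in\mathcal I$ with $I=\{v_1,\dots,v_s\}$, also add:
$$
\begin{array}{ll}
(1)&\leftarrow c(I,i,j),\ not\ c(I,i-1,j),\ not\ e(v_1,i),\dots,not\ e(v_s,i)\\
(2)&\leftarrow c(I,i,j),\ not\ c(I,i-1,j-1)\\
(3)&\leftarrow c(I,i,j),\ not\ c(I,i-1,j),\ c(J,i,j'),\ not\ c(J,i-1,j')
\end{array}
$$
All of these hold at every permutation.

Let $S$ and $T$ be the variables and values of a colour with $|S|>|T|$. Suppose that $S$ is a disjoint union of $I_1,\dots,I_q\in\mathcal I$. By induction on $i$, we derive all nogoods
$$\delta=\{\mathbf Tc(I_1,i,j_1),\dots,\mathbf Tc(I_q,i,j_q)\}\quad\text{with}\quad j_1+\dots+j_q>|T\cap[1,i]| .$$
For $i=0$ the conflict is immediate. For $i\notin T$, rule (1) propagates $\delta$ to a nogood for $i-1$. For $i\in T$, first derive $\delta\cup\{\mathbf Fc(I_l,i-1,j_l)\}$ for each $l$ with $j_l\ge1$. Here (2) and (3) lead to the nogood for $i-1$ in which $j_l$ is lowered by one. These auxiliary nogoods then propagate $\delta$ itself to a nogood for $i-1$.

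The nogood with $i=n$ and $j_l=|I_l|$ gives the final conflict, and the total length is $n^{O(q)}$. For the first claim, take $\mathcal I=\{S\}$. For the second, divide the variables into at most $\lceil\sqrt n\rceil$ blocks of size at most $\lceil\sqrt n\rceil$, and let $\mathcal I$ contain all subsets of each block. ∎

## 4 Proof of the Lower Bound

We match all but $m$ variables at random. On the remaining ones, Theorem 1 provides a strategy that keeps any small set of facts consistent. Such a strategy defeats short nogoods. To defeat long ones, we show that each can be decided from few facts. The main point is that only a few independent tests of a nogood are close to their thresholds, unless some test clearly fails.

### 4.1 Maxima of Affine Functions

Nazarov (2003) and Kane (2014) showed that an intersection of halfspaces has a small boundary. We need a bound on being close to many different facets at once. Inequality (4) below is related to Kane's argument, and the clustering is standard ball growing (cf. Linial and Saks 1993).

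**Lemma 1.** *Let $Q$ be a sufficiently large integer and $R=Q^{30}$. Let $\mathcal U$ be a set of fewer than $2^Q$ vectors in $[-Q,Q]^R$, each with an affine function $f_u(x)=u\cdot x+b_u$. Call $u$ active at $x$ if $f_u(x)\ge\max_w f_w(x)-Q$. Let $N(x)$ be the largest number of active vectors with pairwise squared Euclidean distances at least $R/Q$. Then $\mathbb E\,N(x)\le Q^7$ for uniform $x\in\{-1,1\}^R$.*

*Proof.* Put $d=\sqrt{R/Q}$ and $g=d/(2Q)$, so that $g^2=Q^{27}/4$. Divide $\mathcal U$ into at most $8Q^5+1$ classes, within each of which the squared norms differ by at most $g^2/2$.

*Clusters.* In a class, pick a vector and let $Y_j$ be the set of remaining vectors within distance $jg$ of it. Take the least $j$ with $|Y_{j+1}|\le2|Y_j|$. Then $j<Q$, so $Y_j$ has diameter less than $d$. Make $Y_j$ a *cluster*, set $Y_{j+1}\setminus Y_j$ aside, and continue with the vectors outside $Y_{j+1}$.

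The clusters obtained form a *layer*. They are more than $g$ apart and contain at least half of the class. Repeating the process on the vectors set aside exhausts the class in at most $Q$ layers.

Now $N(x)$ is at most the number of clusters that contain an active vector. As $27Q(8Q^5+1)\le Q^7$, it suffices to bound the expectation of this number by 27 within each layer.

*A smooth indicator.* Fix a layer with at least two clusters. Let $K$ be one of them and $O$ the union of the others. Choose a maximizer $u=u(x)$ of $f_u(x)$ over $K$, and define
$$\Phi(x)=\max_{w\in K}f_w(x),\qquad \Psi(x)=Q^{7}\ln\sum_{w\in O}e^{f_w(x)/Q^{7}},\qquad D=\frac{\Psi-\Phi}{Q^{8}} .$$
Let $F=\vartheta(D)$, where $\vartheta(y)=1/(1+e^y)$.

We have $\max_O f_w\le\Psi\le\max_O f_w+Q^8$. Hence, if $K$ contains an active vector, then $D\le2$ and $F\ge1/9$. Also, $F>1/2$ implies $\Phi>\max_O f_w$, which at any given $x$ holds for at most one cluster of the layer.

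*Summation by parts.* Let $x^j$ be $x$ with coordinate $j$ flipped. Write $y_+=\max(y,0)$ and put $q_j=(-x_ju_j(x))_+$. Maximality at $x$ and at $x^j$ gives $(u(x)-u(x^j))\cdot(x-x^j)\ge0$, that is, $x_ju_j(x^j)\le x_ju_j(x)$. Exchanging $x$ and $x^j$ therefore yields
$$\mathbb E\,[q_jF(x^j)]=\mathbb E\,[(x_ju_j(x^j))_+F(x)]\le\mathbb E\,[(x_ju_j(x))_+F(x)] .$$
Subtracting $\mathbb E[q_jF(x)]$ and summing over $j$, we obtain
$$\mathbb E\sum_j q_j\,\big(F(x^j)-F(x)\big)\ \le\ \mathbb E\,[F(x)\ u(x)\cdot x].\tag{4}$$

*Estimating the two sides.* Call $x$ *typical* if $|w\cdot x|\le Q^{18}$ and $\big|\sum_j|w_j|w'_jx_j\big|\le Q^{18}$ for all $w,w'\in\mathcal U$. By Hoeffding's inequality, $x$ is atypical with probability at most $4^{Q+1}e^{-Q^2/2}$.

Let $\bar w$ be the average of $O$ with weights proportional to $e^{f_w(x)/Q^7}$. Hoeffding's lemma gives $\Psi(x^j)\le\Psi(x)-2x_j\bar w_j+2Q^{-5}$. Moreover, $\Phi(x^j)\ge\Phi(x)-2x_ju_j$. Thus $D(x^j)\le D(x)+d_j$, where
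$$d_j=Q^{-8}\big(2x_j(u_j-\bar w_j)+2Q^{-5}\big),\qquad |d_j|\le5Q^{-7}.$$
The function $\vartheta$ is decreasing, with $\vartheta'=-\vartheta(1-\vartheta)$ and $|\vartheta''|\le|\vartheta'|$. By Taylor's theorem,
$$F(x^j)-F(x)\ge F(x)\,(1-F(x))\,(-d_j-d_j^2).$$

Every $w\in O$ satisfies $u\cdot(u-w)=\frac12(\|u-w\|^2+\|u\|^2-\|w\|^2)\ge g^2/4$. We also have $-2x_jq_j=u_j-|u_j|x_j$ and $\sum_jq_j\le Q^{31}$. For typical $x$, it follows that
$$\sum_jq_j(-d_j-d_j^2)\ \ge\ Q^{-8}\Big(\frac{Q^{27}}{16}-2Q^{18}-2Q^{26}\Big)-25Q^{17}\ \ge\ \frac{Q^{19}}{32}.$$
For every $x$, both integrands in (4) have absolute value at most $Q^{31}$. So (4) gives
$$\frac{Q^{19}}{32}\,\mathbb E[F(1-F)]\le Q^{18}\,\mathbb E F+3Q^{31}4^{Q+1}e^{-Q^2/2},$$
and hence $\mathbb E[F(1-F)]\le\frac14\mathbb EF+4^{-Q}$.

Since $F\le \mathbf 1[F>1/2]+2F(1-F)$, we conclude that $\mathbb EF\le2\Pr[F>1/2]+4^{1-Q}$. Summed over the clusters of the layer, this is at most 3. A cluster with an active vector has $F\ge1/9$, which gives the bound 27. ∎

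### 4.2 Random Splits

Suppose from now on that Theorem 2 fails for $\Pi$ and $\mathcal W$. For every unbalanced split, fix a refutation with at most $2^L$ nogoods, each with at most $L$ non-counting literals. Fix a set of tests for every counting literal. Put
$$t=L^2,\quad m=L^{20},\quad M=L^{90},\quad \eta=\frac1{2M^2},\quad Q=L^{181},\quad R=Q^{30}.$$
We may assume $|b|\le nL+1$ in all tests. As $\log n=O(\log L)$, there are then $2^{O(L\log L)}$ tests.

The random experiment has three steps.

1. Order the variables and the values independently and uniformly. For $j\le n-m$, join the $j$-th variable to the $j$-th value. The first $n-M$ edges form $\rho_1$, the next $M-m$ form $\rho_2$, and $\rho=\rho_1\cup\rho_2$.
2. Colour these edges, with their endpoints, alternately red and blue.
3. Choose uniformly a *type*, that is, a pair $(i,j)\in[0,m]^2$ with $i+j$ odd. Among the remaining vertices, colour a uniform choice of $i$ variables and $j$ values red, and the rest blue.

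The resulting split $\chi$ is unbalanced. Its refutation depends on $\chi$ alone. We call the vertices not covered by $\rho_1$ *open*, and those not covered by $\rho$ *free*. We also group the first $2R$ red edges of $\rho_1$ into $R$ consecutive *couples*.

The *twist* of a matrix $c$ at $(v,v',i,i')$ is
$$c(v,i)+c(v',i')-c(v,i')-c(v',i).$$
The matrix is *flat* if its twist is nonzero for at most $\eta n^4$ quadruples. Let $\mathcal C$ be the set of sums of at most $t$ matrices from $\mathcal W\cup-\mathcal W$. Then $|\mathcal C|\le2^{2L^3}$.

**Lemma 2.** *With probability at least $1-2^{-L^2}$, both of the following hold.*

*(i) Every flat $c\in\mathcal C$ has a set $Z_c$ of at most $6L^3$ open vertices whose partners determine $c(\pi)$ for all permutations $\pi\supseteq\rho_1$.*

*(ii) Every non-flat $c\in\mathcal C$ has nonzero twist on at least $\eta R/4$ couples.*

*Proof.* Let $c$ be flat. Choose $(v',i')$ such that the set $H$ of edges $(v,i)$ with nonzero twist at $(v,v',i,i')$ has size at most $\eta n^2$. Outside $H$, the entry $c(v,i)$ is a function of $v$ plus a function of $i$. Hence $c(\pi)$ depends only on $\pi\cap H$.

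The probability that $H$ contains a matching of size $s=3L^3$ on open vertices is at most $(\eta n^2)^s(M/n)^{2s}=2^{-s}$. If there is none, take for $Z_c$ the endpoints of a maximal matching of $H$ on open vertices. They meet every edge of $H$ between open vertices, as required.

Now let $c$ be non-flat. At most $8Rn^3$ quadruples use a vertex of an earlier couple. Given the earlier couples, the next therefore has nonzero twist with probability at least $\eta-8R/n\ge\eta/2$. By the Chernoff bound, (ii) fails for $c$ with probability at most $e^{-\eta R/16}$. A union bound over $\mathcal C$ completes the proof. ∎

A list $B=(a_1,\dots,a_s)$ of matrices from $\mathcal W$ is *independent* if $\sum_j\epsilon_ja_j$ is non-flat for every nonzero $\epsilon\in\{-1,0,1\}^s$. A matrix $a$ *depends* on $B$ if $a+\sum_j\epsilon_ja_j$ is flat for some $\epsilon\in\{-1,0,1\}^s$.

The members of $B$ depend on $B$, and dependence persists when $B$ grows. If $B$ is independent and $a$ does not depend on it, then appending $a$ keeps it independent.

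### 4.3 Scanning a Nogood

A *scanner* is a finite tree with *yes* and *no* branches. Each inner node is labelled by a monochromatic matching of at most $L^4$ edges on open vertices. Every path takes at most $t$ *yes* branches.

A *run* maintains a monochromatic matching $\kappa$ on open vertices, initially $\rho_2$. At a node with label $\mu$, it proceeds as follows.

- If $\mu$ clashes with $\kappa$, the answer is *no*.
- Otherwise the run *examines* the edges of $\mu\setminus\kappa$. It then extends $\kappa$, in any monochromatic way, by giving partners to all endpoints of these edges. The answer is *yes* if now $\mu\subseteq\kappa$, and *no* otherwise.

Runs may be incomplete. After a *no*, the label clashes with $\kappa$.

The next lemma adapts Razborov's (1995) encoding proof of the switching lemma, in its form for matchings (Beame 1994).

**Lemma 3.** *Fix $\chi$, $\rho_1$, a scanner and $s\le L^4$. The conditional probability that some run examines at least $s$ edges is at most $2^{-s}$.*

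*Proof.* By symmetry, $\rho_2$ is uniform among the monochromatic matchings on open vertices with prescribed numbers of red and blue edges. Both numbers are at least $M/3$.

Take a run that examines at least $s$ edges, and cut it at the $s$-th. Let $\tau_1,\dots,\tau_q$ be the nonempty batches of edges examined at its nodes, the last one truncated. Each batch avoids the vertices covered by $\kappa$ at that time, and these include the vertices of all earlier batches. So $\rho^*=\rho_2\cup\tau_1\cup\dots\cup\tau_q$ is a monochromatic matching.

The run meets at most $t+s$ nodes whose label does not clash with $\kappa$ on arrival. For each examined edge, record the rank of its node among these, and its place in the label. Except in the last batch, also record the partners of its two endpoints.

We claim that $\rho^*$ and these records determine $\rho_2$. Replay the run while maintaining the union $\kappa^*$ of $\kappa$ and the batches not yet processed. Initially $\kappa^*=\rho^*$.

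A label clashes with $\kappa^*$ iff it clashes with $\kappa$. Indeed, a label $\mu$ that does not clash with $\kappa$ is contained in $\kappa^*$, except possibly at the last node, where $\kappa^*\subseteq\kappa\cup\mu$. At each non-clashing node, the records identify the batch $\tau$, which may be empty. The partners given to its endpoints are not covered by $\kappa^*\setminus\tau$, so each can be recorded as one of $m$ choices. Replacing $\tau$ by the recorded edges updates $\kappa^*$ and determines the answer. In the end all batches, and hence $\rho_2$, are known.

There are at most $((t+s)L^4m^2)^s\le(2L^{48})^s$ records. Prescribing one more edge of either colour multiplies the number of matchings by at most $m^2/(M/3)=3L^{-50}$. The $s$ additional edges can be divided between the colours in $s+1\le2^s$ ways. The probability is therefore at most $(12L^{-2})^s\le2^{-s}$. ∎

Every matching $\mu\supseteq\rho_1$ satisfies $|a(\mu)-a(\rho_1)|\le LM$ for all $a\in\mathcal W$. Call a test $(\gamma,a,b)$ *idle* if $a(\rho_1)\le b-LM$, *sure* if $a(\rho_1)>b+LM$, and *close* otherwise. A permutation containing $\rho_1$ never fails an idle test. It fails a sure test whenever it contains the guard.

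Let $\delta$ be a nogood of the refutation of $\chi$. We associate two kinds of scanner with it, both determined by $\delta$, $\chi$ and $\rho_1$.

**The first scanner** goes through the tests of the counting literals of $\delta$, in an order that depends only on $\delta$. It maintains an independent list $B$, initially empty. It skips a test $(\gamma,a,b)$ in the following cases:

- $\gamma$ is not monochromatic, or clashes with $\rho_1$;
- the test is idle;
- the test is close and $a$ depends on $B$.

Otherwise it asks about $\gamma\setminus\rho_1$, and on *no* it continues. On *yes* for a sure test, it stops and *rejects*. On *yes* for a close test, it appends $a$ to $B$. If $|B|$ reaches $t$, it stops and *overflows*.

**A second scanner** is defined for every list $B$ of fewer than $t$ matrices from $\mathcal W$ and every vector $y$ of possible values for them. Call a monochromatic matching $\mu$ of at most $L^4$ edges on open vertices *fatal* if some one literal of $\delta$ is false at all permutations $\pi\supseteq\rho_1\cup\mu$ with $B(\pi)=y$. The scanner asks about the fatal matchings in turn and stops at the first *yes*.

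**Lemma 4.** *The probability that a run of some first scanner examines fewer than $2L$ edges and overflows is at most $2^{-L}$.*

*Proof.* Consider such a run for a nogood $\delta$. Let $z$ be the set of at most $4L$ edges that it adds to $\kappa$, and put $\mu=\rho\cup z$. Let $\mathcal T$ be the initial segment of tests that it processes. Then:

(a) every test in $\mathcal T$ with $\gamma\subseteq\mu$ has $a(\mu)-b\le2LM$;

(b) some $t$ tests in $\mathcal T$ have independent matrices, guards contained in $\mu$, and $a(\mu)-b\ge-2LM$.

Property (a) holds because a sure test with $\gamma\subseteq\mu$ would have received *yes* and caused rejection. The tests in (b) are those appended to $B$.

Choose the run as a function of $(\chi,\rho_1,\rho_2)$. Given these, the edges of the couples form a uniform $2R$-subset of the at least $n/3$ red edges of $\rho_1$. They meet the guards in (b) with probability at most $6RtL/n\le1/2$. Let $E$ be the event that some triple $(\delta,\mathcal T,z)$ satisfies (a) and (b) with guards in (b) that avoid the couples. The probability we seek is at most $2\Pr[E]$.

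Condition on $\chi$, on $\rho_2$, on the edges of $\rho_1$ outside the couples, and on the four vertices of each couple. These data decide whether Lemma 2(ii) holds, and we assume that it does. Each couple can still be matched in two ways. The choices form a uniform vector $x\in\{-1,1\}^R$.

There are $2^{O(L\log L)}$ triples $(\delta,\mathcal T,z)$, and their range does not depend on $x$. Fix one. For any matrix $c$, the value $c(\mu)$ is an affine function of $x$. Its linear part $\hat c$ lists half the twist of $c$ at each couple.

Let $\mathcal T_0$ consist of the tests in $\mathcal T$ whose guard is contained in the part of $\mu$ outside the couples. This set does not depend on $x$. For each $J\subseteq\mathcal T_0$ with $|J|\le t$, consider the affine function
$$\sum_{(\gamma,a,b)\in J}(a(\mu)-b).$$
Among functions with the same linear part, keep one with the largest constant term. At most $|\mathcal C|<2^Q$ functions remain. Their linear parts have entries of absolute value at most $2Lt\le Q$.

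Suppose that the triple witnesses $E$ at $x$. By (a), all these functions are at most $2LMt$. The $2^t$ subsets of the tests in (b) give values at least $-2LMt$. As $4LMt\le Q$, their linear parts are active in the sense of Lemma 1.

By independence, any two of these linear parts differ by $\hat c$ for a non-flat $c\in\mathcal C$. Twists are integers, so Lemma 2(ii) gives $\|\hat c\|^2\ge\eta R/16\ge R/Q$. Hence $N(x)\ge2^t$. By Lemma 1 and Markov's inequality, this has probability at most $Q^72^{-t}$. Altogether,
$$2\Pr[E]\le2\big(2^{-L^2}+2^{O(L\log L)}Q^72^{-L^2}\big)\le2^{-L}.\qquad∎$$

Call an outcome of the experiment *good* if the following hold:

- Lemma 2(i) is satisfied;
- every run of a first scanner examines fewer than $2L$ edges and does not overflow;
- every run of a second scanner examines fewer than $L^4$ edges.

There are at most $2^L$ first scanners, and at most $2^L(2^L(2nL+1)+1)^t\le2^{2L^3}$ second scanners. By Lemmas 2, 3 and 4, the outcome is good with probability at least $1-4\cdot2^{-L}$.

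### 4.4 Strategies

A *query* is one of the following functions of a permutation $\pi$:

1. the partner of a given vertex;
2. the truth value of a given proposition;
3. the value $a(\pi)$ for a given $a\in\mathcal W$;
4. for a given counting literal, the first of its tests that $\pi$ fails, if any;
5. for a given nogood in $\Delta_\Pi$, its first literal that is false at $\pi$;
6. for a given atom $p$, its *derivation* if $p\in X_\pi$, and a default answer otherwise.

The derivation of $p$ is a pair $(j,r)$. Here $j$ is the stage at which $p$ enters the least model of the reduct of $\Pi$ by $X_\pi$. The rule $r$ has head $p$ and a body true at $\pi$, and its positive body atoms have stages below $j$.

The queries do not depend on $\chi$. There are $2^{O(L\log L)}$ pairs of a query and an answer. Put $k=L^5$. A *position* is a set of at most $k$ such pairs that is *realized* by some permutation $\pi\supseteq\rho$. This permutation need not be monochromatic.

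A *strategy* is a nonempty family $\mathcal S$ of positions with three properties:

- $\mathcal S$ is closed under subsets;
- every $P\in\mathcal S$ with $|P|<k$ can be extended within $\mathcal S$ by an answer to any query;
- all answers to partner queries in $\mathcal S$ are monochromatic edges.

Families of this kind characterize resolution width (Atserias and Dalmau 2008). Their connection with monotone circuits goes back to Feder and Vardi (1998).

**Lemma 5.** *For every $\rho$, a strategy exists with probability at least $1/(2(m+1)^2)$ over the colours of the free vertices.*

*Proof.* For a bipartite graph $G$ on the free vertices, replace the third property by the demand that partner answers lie in $\rho\cup G$. The largest such family is found by deletion in rounds. Start with the positions whose partner answers lie in $\rho\cup G$. A position survives a round if all its subsets survived the previous round and, when its size is below $k$, so did one of its extensions for each query.

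These conditions are monotone in $G$. The process stabilizes after at most as many rounds as there are positions. Hence a monotone circuit $C$ of size $2^{O(kL\log L)}=2^{O(m^{0.3}\log m)}$ decides whether the empty position survives. It accepts every perfect matching $G$, because the positions realized by $\rho\cup G$ survive.

Suppose that, for every type, $C$ accepts the odd cuts of fewer than half the colourings of that type. Take the conjunction of $2m$ copies of $C$, each with the free variables and values renamed independently at random. It accepts all perfect matchings. It accepts any given odd cut with probability below $2^{-2m}$, so some choice of renamings rejects them all. This contradicts Theorem 1.

Thus $C$ accepts at least half of some type, and there are at most $(m+1)^2$ types. ∎

Since $4\cdot2^{-L}<1/(2(m+1)^2)$, some good outcome has a strategy $\mathcal S$. We fix both.

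A position $P\in\mathcal S$ with $|P|<k$ *forces* a literal $\sigma$ if adding the answer "$\sigma$ is false" to $P$ does not give a member of $\mathcal S$. It forces a set of literals if it forces each of them. Forcing is inherited by extensions. Asking for the truth value of $\sigma$ shows two further facts. A position never forces both $\sigma$ and $\overline\sigma$. And if it forces $\sigma$, then $\sigma$ is true at some permutation that realizes it.

Put $h=3L^4$. All positions used below have size less than $k$.

**Lemma 6.** *Let $\delta$ be a nogood of the refutation of $\chi$. If a position of size at most $h+1$ forces $\delta$, then so does a position of size at most $h$.*

*Proof.* Extend the given position within $\mathcal S$ in four steps.

1. Ask for the truth values of the non-counting literals of $\delta$. All are answered true.
2. Run the first scanner, obtaining partners from $\mathcal S$. This is a run, because the answers form a monochromatic matching. It does not overflow, since the outcome is good. It does not reject, since a forced literal would then be false at every realizing permutation. So it processes all tests and ends with a list $B$, where $|B|<t$.
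3. Ask for the values $y$ of the matrices in $B$.
4. Run the second scanner for $(B,y)$ in the same way. It receives no *yes*, since a forced literal would again be false at every realizing permutation.

Let $P$ consist only of the queries asked in these steps, with their answers. Then $P\in\mathcal S$ and $|P|\le L+4L+t+2L^4\le h$. By Step 1, $P$ forces the non-counting literals of $\delta$.

Suppose that $P$ does not force a counting literal $\sigma\in\delta$. Extend $P$ by "$\sigma$ is false". Then ask for a failed test $(\gamma,a,b)$ of $\sigma$, and for the partners of the variables of $\gamma$. Every realizing permutation fails this test. Hence the test is not idle, $\gamma$ is monochromatic, and $\gamma$ clashes neither with $\rho_1$ nor with the matching built in Step 2.

If the first scanner asked about this test, the answer was therefore *yes*. The scanner did not reject, so the test is close. It was either skipped because $a$ depended on the current list, or $a$ was appended. In both cases $a$ depends on $B$. So some $c=a+\sum_j\epsilon_ja_j$ is flat, and $c\in\mathcal C$.

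Now ask for the partners of the vertices in $Z_c$. Let $\mu$ consist of these edges and $\gamma\setminus\rho_1$. It is a monochromatic matching with at most $6L^3+L\le L^4$ edges. Let $\pi$ realize the position reached.

Every permutation $\pi'\supseteq\rho_1\cup\mu$ with $B(\pi')=y$ has $c(\pi')=c(\pi)$, and hence $a(\pi')=a(\pi)>b$. It also contains $\gamma$, so $\sigma$ is false at $\pi'$. Thus $\mu$ is fatal.

The second scanner answered *no* to $\mu$, so $\mu$ clashes with the matching built in Step 4. But $\pi$ contains both, a contradiction. ∎

*Proof of Theorem 2.* Call a nogood *respected* if no position in $\mathcal S$ of size at most $h+1$ forces it. We show that all nogoods of the program and of the refutation are respected.

*Completion nogoods.* Let $\delta\in\Delta_\Pi$. From any position of size at most $h+1$, ask for the first false literal of $\delta$, and then for the truth value of that literal. The answer is false, so the position does not force $\delta$.

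*Loop nogoods.* Suppose that $P$, with $|P|\le h+1$, forces the loop nogood for $p\in U$. Ask for the truth value of $p$ and then for its derivation. By closure under subsets, $P$ has an extension in $\mathcal S$ by a single derivation $(j,r)$ of an atom of $U$. Choose such an extension with $j$ least.

When we ask for the truth value of $body(r)$, the answer is true. So $\mathbf F\,body(r)$ is not in the loop nogood, and $r$ has a positive body atom in $U$. Ask for the derivation of that atom. Its stage is below $j$, and dropping the other added answers contradicts the choice of $j$.

*Learned nogoods.* Suppose that $\delta_1,\dots,\delta_{j-1}$ are respected and $\delta_j$ is not. By Lemma 6, some $P$ with $|P|\le h$ forces $\delta_j$.

The position $P$ also forces $\mathbf A_\chi$. Otherwise we could extend it by declaring false a literal implied by the domain of some variable $v$, and then ask for the partner of $v$. That partner lies in the domain of $v$, so no permutation would realize the result.

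Now follow unit-propagation from $\mathbf A_\chi\cup\delta_j$. Assume that $P$ forces the current assignment, and that a respected nogood $\delta$ adds $\overline\sigma$ to it. If $P$ did not force $\overline\sigma$, then adding "$\sigma$ is true" to $P$ would give a member of $\mathcal S$ of size at most $h+1$ that forces $\delta$. Hence $P$ forces every propagated literal. At the conflict, it forces a respected nogood or two complementary literals, which is impossible. So $\delta_j$ is respected.

The last nogood of the refutation is empty, and the empty position forces it. This contradiction proves the theorem. ∎

## 5 Conclusions

We have shown that nogood learning on a small, fixed counting translation of *all-different* can be exponentially slower than one call to the domain consistency propagator. Adding polynomially many Hall sets, value orderings, counters or rules relating the counts does not remove the gap. A single counter chosen after the domains are known does remove it on our instances. This gives a theoretical reason for decomposing constraints during search, as Abío and Stuckey (2012) do for cardinality and pseudo-Boolean constraints.

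The result is asymptotic and says nothing about instances of the size used in experiments. We have not optimized the exponent, whose best value lies between $1/6000$ and $1/2$. Two cases are not covered by our proof: weights above $n^{\varepsilon}$, and learned nogoods with many non-counting literals, such as the bits of binary adders or negated conjunctions of two counts. Whether some polynomial translation can exploit these to simulate domain consistency remains open.
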